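\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath, amsfonts, amsthm, amssymb, enumitem}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}

\title{When the Fair Coin Is Worst}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Which coin has the largest $2m$-th central moment in $n$ tosses?
Jennings-Shaffer, Skinner and Waymire found that for large $n$ it is the fair
one, and gave two formulas for the maximum. This note proves their theorem in a
few lines, without calculus, by comparing each term in the expansion of the
moment with its value for the fair coin. A separate argument shows how large
$n$ must be: the fair coin is the worst case for all $m$ up to
$\frac32\sqrt n+O(1)$, and no further.
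\end{abstract}
\maketitle

\section{Introduction}

The subject of this note is a question that arises whenever Chebyshev's
inequality is used to choose the size of a poll. Let $X_1,\dots,X_n$ be
independent, each equal to $1$ with probability $p$ and to $0$ with probability
$q=1-p$, and put $S_n(p)=\sum_{j=1}^n(X_j-p)$. The pollster does not know $p$,
so a bound based on $\E S_n^{2m}(p)$ has to be evaluated at the worst $p$. For
the variance $npq$ this is $p=\frac12$. Is the fair coin also worst for higher
moments? The following answer is the main theorem of (Jennings-Shaffer, Skinner
and Waymire, 2018), where the case of fourth moments is credited to Rabi
Bhattacharya.

\begin{theorem}\label{main}
Let $m$ be a positive integer.
\begin{enumerate}[label=$(\alph*)$]
\item If $n$ is large enough, then $p=\frac12$ is the unique maximizer of
$\E S_n^{2m}(p)$ on $[0,1]$.
\item For every $n\ge1$,
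$\E S^{2m}_n(\frac12)=4^{-m}\sum_{\mu\in\pi(m),\,|\mu|\le m\wedge n}
\binom{2m}{2\mu_1,\dots,2\mu_{|\mu|}}\binom{n}{|\mu|}$.
\item For every $n\ge1$,
$\E S^{2m}_n(\frac12)=2^{-2m-n}\sum_{k=0}^n\binom nk(2k-n)^{2m}$.
\end{enumerate}
In $(b)$, $\pi(m)$ consists of the sequences $\mu=(\mu_1,\dots,\mu_{|\mu|})$ of
positive integers with sum $m$.
\end{theorem}

The only earlier proof of $(a)$ that we know is the original one. It expands
$\frac{d}{dp}\E S_n^{2m}(p)$ explicitly over the compositions of $2m$, finds a
critical point by a parity argument, and then examines the leading coefficient
in $n$, a positive multiple of $(q-p)(pq)^{m-1}$. This coefficient tends to zero
as $p\to\frac12$, and also as $p\to0$ if $m\ge2$. A further argument, not
supplied in the arXiv version, is therefore needed to make one $n$ serve for
all $p$.

The proof below compares values instead of derivatives. In the expansion of the
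moment, moving $p$ away from $\frac12$ raises each term by at most a constant
times $(q-p)^2$, and lowers most of the nonzero terms by at least a constant
times $(q-p)^2$. Uniformity in $p$ is then automatic, and the only moments of a
biased coin that need to be computed are its mean and variance. Both ingredients
are familiar. The predominance of terms whose indices come in pairs underlies
the original proof, as it does the moment proof of the central limit theorem.
The symmetry in $p$ and $q$ also appears in the original, and is used in
(Skorski, 2020; Theorem 2) to write even central moments as polynomials in $pq$.

\

\noindent{\bf Example (one toss):} With $\delta=q-p$ one has
$$16\,\E S_1^4(p)=1+2\delta^2-3\delta^4 .$$
So bias can raise a moment, although here by no more than a multiple of
$\delta^2$. The maxima are at $p=\frac12\pm\frac{\sqrt3}{6}$, and some condition
on $n$ is needed in $(a)$.

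\

Let $m_n$ be the largest integer such that $\frac12$ is the unique maximizer for
every $m\le m_n$. Jennings-Shaffer, Skinner and Waymire asked for a formula for
$m_n$, and reported numerical evidence of growth like a power of $n$ slightly
below $\frac12$. As a complement, we determine $m_n$ up to an additive constant.
This result is not used in the proof of Theorem \ref{main}.

\begin{theorem}\label{sharp}
Let $m$ and $n$ be positive integers.
\begin{enumerate}[label=$(\alph*)$]
\item If $n\ge\frac49(m+1)^2$, then $p=\frac12$ is the unique maximizer of
$\E S_n^{2m}(p)$ on $[0,1]$.
\item If $3\le n\le\frac49(m-3)^2$, then $p=\frac12$ is a strict local minimizer.
\end{enumerate}
Consequently $\frac32\sqrt n-2<m_n<\frac32\sqrt n+3$ for all $n\ge3$.
\end{theorem}

\section{Proofs and Remarks}

Put $\delta=q-p\in[-1,1]$ and $Y_j=2(X_j-p)$. Then $Y_j=\delta\pm1$ with
probability $\frac12(1\mp\delta)$, so that $\E Y_j=0$ and $\E Y_j^2=1-\delta^2$.
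Multiplying out gives
\begin{equation}\label{words}
4^m\,\E S_n^{2m}(p)=\sum_w f_w(\delta),\qquad
f_w(\delta)=\E\,Y_{w_1}\cdots Y_{w_{2m}},
\end{equation}
where $w$ runs over the words of length $2m$ in the letters $1,\dots,n$.

\begin{lemma}\label{even}
There is a constant $C>0$, depending only on $m$, such that
$f_w(\delta)-f_w(0)\le C\delta^2$ for all $w$ and all $|\delta|\le1$.
\end{lemma}

\begin{proof}
Replacing $\delta$ by $-\delta$ replaces the law of each $Y_j$ by that of
$-Y_j$, so the polynomial $f_w$ is even. Hence $(f_w(\delta)-f_w(0))/\delta^2$
is a polynomial, and is bounded on $[-1,1]$. It depends only on which of the
$2m$ positions carry equal letters, so it belongs to a finite list that does not
depend on $n$.
\end{proof}

\begin{proof}[Proof (of Theorem \ref{main})]
For $(a)$, let $n\ge m$ and sort the words into three kinds.
\begin{itemize}
\item Some letter occurs exactly once. Then $f_w=0$, by independence.
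\item Every letter used occurs exactly twice. Then
$f_w(\delta)-f_w(0)=(1-\delta^2)^m-1\le-\delta^2$. There are at least
$\binom nm$ such words.
\item Any other word uses at most $m-1$ different letters. There are at most
$m^{2m}\binom n{m-1}$ such words, and we apply Lemma \ref{even} to them.
\end{itemize}
Adding up in \eqref{words},
$$4^m\left(\E S_n^{2m}(p)-\E S_n^{2m}(\tfrac12)\right)
\le\delta^2\left[Cm^{2m}\binom n{m-1}-\binom nm\right].$$
The bracket does not involve $p$, and it is negative for large $n$ because
$\binom nm/\binom n{m-1}=\frac{n-m+1}{m}$. This proves $(a)$.

At $\delta=0$ the $Y_j$ are fair signs. Thus $f_w(0)=1$ if $w$ is {\it even},
meaning that each letter occurs an even number of times, and $f_w(0)=0$
otherwise. An even word is specified by its $k$ different letters, their
multiplicities $2\mu_1,\dots,2\mu_k$ in alphabetical order, and one of
$\binom{2m}{2\mu_1,\dots,2\mu_k}$ arrangements. This count, which is also the
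original argument, gives $(b)$.

Part $(c)$ is the definition of the expectation, since $S_n(\frac12)$ equals
$\frac12(2k-n)$ with probability $2^{-n}\binom nk$.
\end{proof}

\begin{remark}
The proof of Theorem \ref{main} is now complete. For Theorem \ref{sharp} we
replace Lemma \ref{even} by an explicit comparison with the fair coin. The
factor $3$ in the next lemma is borrowed from the estimate $r!\ge2\cdot3^{r-2}$
in the usual proof of Bernstein's inequality. The lemma after it is a standard
count, of the kind used for Khinchin's inequality.
\end{remark}

For power series in $t$, write $F\ll G$ if each coefficient of $F$ is
nonnegative and at most the corresponding coefficient of $G$. This relation is
preserved by taking powers.

\begin{lemma}\label{major}
Let $0\le\delta\le1$ and $z=(1-\delta^2)t^2/(1-\frac23\delta t)$. Then
$\E e^{tY_1}\ll\sum_{k\ge0}z^k/(2k)!$.
\end{lemma}

\begin{proof}
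Summing two geometric series gives
$$\sum_{r\ge0}t^r\,\E Y_1^r=\frac{1-2\delta t}{1-2\delta t-(1-\delta^2)t^2}
=1+\sum_{k\ge1}\left(\frac{(1-\delta^2)t^2}{1-2\delta t}\right)^k .$$
To obtain $\E e^{tY_1}$, the nonnegative coefficient of $t^{2k+\ell}$ in the
$k$-th summand must be divided by $(2k+\ell)!$. Dividing instead by
$(2k)!\,3^\ell$, which is no larger, produces $z^k/(2k)!$.
\end{proof}

\begin{lemma}\label{ratio}
Write $\cosh^nt=\sum_{k\ge0}b_{n,k}t^{2k}$. Then for $n,k\ge1$,
$$(n-k+1)\,b_{n,k-1}\le2k\,b_{n,k}\le n\,b_{n,k-1}.$$
\end{lemma}

\begin{proof}
Since $\cosh^nt=\E e^{2tS_n(1/2)}$, there are $(2k)!\,b_{n,k}$ even words of
length $2k$. Each arises from an even word of length $2k-2$ by inserting two
copies of one of the $n$ letters, one copy in the first position and the other
in one of the remaining $2k-1$ positions. This gives the upper bound. At least
$n-k+1$ letters are absent from the shorter word, and insertions of absent
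letters never produce the same word twice. This gives the lower bound.
\end{proof}

\begin{proof}[Proof (of Theorem \ref{sharp})]
For $(a)$ we may assume $\delta\ge0$, by symmetry. The hypothesis gives
$9(n-m+1)\ge4m^2-m+13$, so $n\ge m$ and
$$\theta:=\frac{4m(m-1)}{9(n-m+1)}<1 .$$
Raising Lemma \ref{major} to the $n$-th power gives
$\E e^{2tS_n(p)}\ll\sum_kb_{n,k}z^k$. Comparing coefficients of $t^{2m}$, with
$k=m-j$, we obtain
\begin{equation}\label{coef}
\frac{4^m}{(2m)!}\,\E S_n^{2m}(p)\le\sum_{j=0}^{m-1}b_{n,m-j}
\binom{m+j-1}{2j}\left(\frac{2\delta}3\right)^{2j}(1-\delta^2)^{m-j}.
\end{equation}
By $j$ applications of Lemma \ref{ratio}, and by pairing the factors of the
binomial coefficient,
$$b_{n,m-j}\le\binom mj\frac{2^jj!\;b_{n,m}}{(n-m+1)^j},\qquad
\binom{m+j-1}{2j}=\frac{\prod_{i=0}^{j-1}(m+i)(m-1-i)}{(2j)!}
\le\frac{m^j(m-1)^j}{2^jj!}.$$
So the $j$-th term of \eqref{coef} is at most
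$b_{n,m}\binom mj(\theta\delta^2)^j(1-\delta^2)^{m-j}$, and the binomial theorem
yields
$$\E S_n^{2m}(p)\le\left(1-(1-\theta)\delta^2\right)^m\,\E S_n^{2m}(\tfrac12).$$
This proves $(a)$.

For $(b)$, recall that $\E S_n^{2m}(p)$ is an even polynomial in $\delta$. It
suffices to show that its second derivative at $\delta=0$ is positive. From
$\E e^{2tS_n(p)}=e^{n\delta t}(\cosh t-\delta\sinh t)^n$ we get
$$\frac{\partial^2}{\partial\delta^2}\,\E e^{2tS_n(p)}\Big|_{\delta=0}
=n\,g(t)\cosh^{n-2}t,\qquad g(t)=n(t\cosh t-\sinh t)^2-\sinh^2t .$$
By the double angle formulas,
$$g(t)=-t^2-\frac{t^4}3+\sum_{j\ge3}
\left(\frac{n(2j-1)(j-2)}2-1\right)\frac{2^{2j-1}}{(2j)!}\,t^{2j}.$$
All coefficients in the last sum are positive, and the first is
$\frac{5n-2}{45}>\frac{n-2}9$. The hypothesis forces $m\ge6$. Put
$\beta_k=b_{n-2,k}>0$. By the upper bound in Lemma \ref{ratio}, the coefficient
of $t^{2m}$ in $g(t)\cosh^{n-2}t$ is at least
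$$\frac{n-2}9\beta_{m-3}-\frac13\beta_{m-2}-\beta_{m-1}
\ge(n-2)\beta_{m-3}\left[\frac19-\frac1{6(m-2)}-\frac{n-2}{4(m-1)(m-2)}\right].$$
Since $n-2\le\frac49(m-3)^2$, the bracket is at least
$\frac{3m-11}{18(m-1)(m-2)}>0$. This proves $(b)$.

Finally, for $n\ge3$, part $(a)$ applies to every $m\le\frac32\sqrt n-1$ and
part $(b)$ to every $m\ge\frac32\sqrt n+3$. The bounds on $m_n$ follow.
\end{proof}

Returning to the poll, we can now state the Chebyshev bound of
(Jennings-Shaffer, Skinner and Waymire, 2018) with an explicit range of orders.
Markov's inequality for $S_n^{2m}(p)$, together with Theorems \ref{sharp}$(a)$
and \ref{main}$(c)$, gives the following.

\begin{corollary}
If $0\le p\le1$, $\epsilon>0$ and $1\le m\le\frac32\sqrt n-1$, then
$$P\left(\left|\tfrac1nS_n(p)\right|>\epsilon\right)
\le2^{-n}\sum_{k=0}^n\binom nk\left(\frac{2k-n}{2n\epsilon}\right)^{2m}.$$
\end{corollary}

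\section{References}

\noindent Jennings-Shaffer, C., Skinner, D.R., and Waymire, E.C. (2018),
``When fourth moments are enough'', Rocky Mountain J. Math. 48(6), from p.~1917.
Cited here in the version arXiv:1711.07288.

\

\noindent Skorski, M. (2020), ``Handy formulas for binomial moments'',
arXiv:2012.06270.

\end{document}
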